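# The Minimax Rate of Distribution-Free Lower Confidence Bounds for the Kernel Stein Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel Stein discrepancies (KSDs) are typically built from unbounded Stein kernels. On the class of all integrable sampling distributions, the minimax risk of estimating such a KSD is infinite. We show that the KSD can nevertheless be certified from below on this class, and we determine how accurately. Our first result gives the minimax rate of lower confidence bounds for every inverse multiquadric kernel and for log-concave targets with arbitrary score growth. For the default kernel in dimension $d\ge2$, the rate is $n^{-1/2}$ if and only if the score grows at most quadratically. It is $n^{-1/3}$ for a quartic potential and $1/\ln n$ for a Poisson regression posterior. Our second result holds on general domains. It gives one procedure that is rate-optimal at every non-degenerate distribution with a finite second moment, and it identifies the exact leading term whenever the rate is slower than $n^{-1/2}$.

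## 1 INTRODUCTION

The kernel Stein discrepancy (KSD; Chwialkowski et al., 2016; Liu et al., 2016) measures how far a sampling distribution $P$ is from a target $P_0$ whose density is known up to a constant. On $\mathbb R^d$, the standard base kernel is the inverse multiquadric (IMQ), whose slow decay allows the KSD to control weak convergence (Gorham and Mackey, 2017).

Cribeiro-Ramallo et al. (2026a) proved the minimax lower bound $n^{-1/2}$ for estimating the KSD; see also Cribeiro-Ramallo et al. (2026b). They work with the class $\mathcal S$ of all $P$ that integrate the Stein feature map, and they stress that this map is rarely bounded. Matching upper bounds hold under tail or moment conditions on $P$ (Kalinke et al., 2025; Gogolashvili, 2026). Such conditions cannot be confirmed from data, and without them the risk is infinite: an outlier too rare to be observed can make the KSD arbitrarily large (Proposition 1).

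That argument works in one direction only. It leaves open whether unobserved outliers can also make the KSD *smaller*. This decides whether a sample can ever certify a statement such as "the KSD is at least $0.1$" with no further assumption on $P$. We ask whether such certificates exist, and how close to the true KSD they can be.

The impossibility argument goes back to Bahadur and Savage (1956). Donoho (1988) showed that semicontinuous functionals of a density admit one-sided inference even when two-sided inference fails. For the KSD, Liu and Briol (2025) study inflation by outliers and obtain robust tests by tilting the kernel until the Stein kernel is bounded (see also Barp et al., 2024); this changes the discrepancy. Closest to our work, Martinez-Taboada and Ramdas (2025) obtain finite-sample tests of $P=P_0$ with an unbounded Stein kernel $K_0$, provided that each $K_0(\cdot,y)$ is bounded below. For the default IMQ kernel, they verify this for scores of linear growth. We know of no earlier rates for confidence bounds that are valid on all of $\mathcal S$. We make two **contributions**.

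(i) For all IMQ kernels, and for targets that are log-concave up to a Lipschitz perturbation, we determine the minimax rate of distribution-free lower confidence bounds. We obtain a necessary and sufficient condition for the rate $n^{-1/2}$. A corrected V-statistic is optimal in all regimes.

(ii) On general domains, we show that the optimal accuracy at $P$ is $n^{-1/2}$ plus the amount of KSD that a fraction $1/n$ of outliers can cancel. When the second term dominates, we find the exact constant, and we show that the worst-case coverage of any $\sqrt n$-accurate bound tends to zero.

Sections 2 and 3 fix the notation and recall the KSD. Section 4 defines our estimator, and Section 5 sets up the minimax problem. The results are in Section 6, with proof sketches in Section 7 and complete proofs in the appendix.

## 2 NOTATIONS

We write $|x|$ and $x\cdot y$ for the Euclidean norm and inner product, $e_j$ for the standard basis vectors, $\mathbb B(x,r)$ for the closed ball, and $|A|$ for the Lebesgue measure of a set. Let $a_+=\max\{a,0\}$. The reproducing kernel Hilbert space of a kernel $k$ is $\mathcal H_k$, and $\mathcal H_k^d$ is its $d$-fold product. The sample $X_1,\dots,X_n$ has law $P^n$ and empirical measure $\hat P_n$. The relation $a\lesssim b$ means $a\le Cb$ for a constant $C$ that does not depend on $n$, on the contamination level $\varepsilon$, or on any radius. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

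## 3 KERNEL STEIN DISCREPANCY

### 3.1 Langevin-Stein KSD on $\mathbb R^d$

Let $P_0$ have a positive $C^1$ density $p_0$ with score $s=\nabla\ln p_0$. For a smooth base kernel $k(x,y)=\kappa(x-y)$, put $\mathcal H=\mathcal H_k^d$ and
$$\Psi(x)=s(x)k(\cdot,x)+\nabla_xk(\cdot,x)\in\mathcal H .$$
By Theorem C.2, $\langle f,\Psi(x)\rangle=s(x)\cdot f(x)+\operatorname{div}f(x)$ for $f\in\mathcal H$. The Stein kernel $K_0(x,y)=\langle\Psi(x),\Psi(y)\rangle$ equals
$$s(x)\cdot s(y)\,\kappa(x-y)+(s(y)-s(x))\cdot\nabla\kappa(x-y)-\Delta\kappa(x-y).\tag{1}$$

**Assumption 1 (Langevin-Stein KSD).** Let $\kappa(z)=(1+|z|^2)^{-\beta}$ with $\beta>0$. There is $b\ge0$ such that
$$(s(x)-s(y))\cdot(x-y)\le b|x-y|\qquad(x,y\in\mathbb R^d).\tag{2}$$
Moreover, $\mathbb E_{P_0}W^2<\infty$, where $W(x)=(1+|s(x)|)(1+|x|)^{2\beta+1}$.

Condition (2) holds with $b=0$ for log-concave targets. It also holds if $-\ln p_0$ is the sum of a convex and a Lipschitz $C^1$ function, which covers double-well potentials and finite Gaussian mixtures with a common covariance. The default kernel has $\beta=1/2$. Under Assumption 1, $K_0(x,x)=|s(x)|^2+2\beta d$, and integration by parts gives $\mathbb E_{P_0}\Psi=0$.

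### 3.2 General KSD

**Assumption 2 (general KSD).** The map $\Psi$ is measurable from a measurable space $\mathcal X$ to a separable Hilbert space $\mathcal H$, with $\mathbb E_{P_0}\|\Psi\|<\infty$ and $\mathbb E_{P_0}\Psi=0$.

Assumption 1 is a special case. With $K_0(x,y)=\langle\Psi(x),\Psi(y)\rangle$, let
$$\mathcal S=\{P:\mathbb E_P\|\Psi\|<\infty\},\qquad \mu_P=\mathbb E_P\Psi,\qquad D(P)=\mathrm{KSD}(P_0,P)=\|\mu_P\|.$$
We also write $\sigma_P^2=\mathbb E_PK_0(X,X)$, which may be infinite.

## 4 KSD ESTIMATORS

**V-statistic.** The usual estimator is $D(\hat P_n)=n^{-1}\big(\sum_{i,j}K_0(X_i,X_j)\big)^{1/2}$. Put $V_n^2=\sum_iK_0(X_i,X_i)$. By Jensen's inequality,
$$\mathbb E\|\mu_{\hat P_n}-\mu_P\|\le\sigma_P/\sqrt n,\qquad \mathbb EV_n/n\le\sigma_P/\sqrt n.\tag{3}$$

**Corrected estimator.** For $\varepsilon\in[0,1]$, define
$$D_\varepsilon(P)=\inf_{Q\in\mathcal S}D\big((1-\varepsilon)P+\varepsilon Q\big),\qquad \omega_P(\varepsilon)=D(P)-D_\varepsilon(P).$$
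Thus $\omega_P(\varepsilon)$ is the amount of KSD that a fraction $\varepsilon$ of outliers can cancel. It is a one-sided modulus of continuity, in the spirit of Donoho and Liu (1991).

Fix $0<\delta<\alpha<1$, and set
$$\ell=\ln\frac1{\alpha-\delta},\qquad \varepsilon_n=1-e^{-\ell/n},\qquad c_\delta=\frac3\delta+\sqrt{\frac{3\ell}\delta}+\ell .$$
Our estimator is
$$\hat L_n=\big(D_{\varepsilon_n}(\hat P_n)-c_\delta V_n/n\big)_+.\tag{4}$$
The first term allows for the tail that the sample has missed. The second allows for the fluctuation of the observed part.

## 5 MINIMAX ESTIMATION

We first record the Bahadur–Savage obstruction in the present setting.

**Proposition 1 (no two-sided inference).** Let Assumption 2 hold and $\sup_xK_0(x,x)=\infty$. For every $n$, every real-valued estimator $F_n$ and every $M>0$,
$$\sup_{P\in\mathcal S}P^n\big(|F_n-D(P)|>M\big)=1 .$$
Every upper confidence bound with coverage $1-\alpha$ on $\mathcal S$ equals $+\infty$ with probability at least $1-\alpha$ under every $P\in\mathcal S$.

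This applies already to the standard normal target with a Gaussian or IMQ base kernel. We therefore turn to lower bounds. Call a statistic $L_n$ **honest** if
$$P^n\big(L_n\le D(P)\big)\ge1-\alpha\qquad\text{for all }P\in\mathcal S.$$
For $\mathcal P\subset\mathcal S$, the one-sided minimax risk is
$$R_n(\mathcal P)=\inf_{L_n\text{ honest}}\ \sup_{P\in\mathcal P}\ \mathbb E_{P^n}\big(D(P)-L_n\big)_+ .$$
Coverage is always required on all of $\mathcal S$. The class $\mathcal P$ only specifies where accuracy is measured.

## 6 RESULTS

### 6.1 Langevin-Stein KSD

For $r\ge1$, let $S(r)=1+\max_{|x|\le r}|s(x)|$ and
$$I(r)=\begin{cases}r^{-2\beta},&2\beta<d,\\ r^{-d}\ln(er),&2\beta=d,\\ r^{-d},&2\beta>d,\end{cases}\qquad G(r)=\frac{r^{-4\beta}}{I(r)} .$$
Up to constants, $I(r)$ is the average of $\kappa$ over a ball of radius $r$. The rate is governed by
$$w(\varepsilon)=\sup_{r\ge1}\ \min\big\{G(r),\ \varepsilon S(r)r^{-2\beta}\big\}.\tag{5}$$
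For $2\beta<d$, this reads $w(\varepsilon)=\sup_{r\ge1}r^{-2\beta}\min\{1,\varepsilon S(r)\}$. In all cases, $w(\varepsilon)\to0$ as $\varepsilon\to0$.

Write $\Lambda(P)=\mathbb E_PW$ and
$$\mathcal P_B=\{P:\ \mathbb E_PW^2\le B,\ D(P)\ge1/B\}.$$

**Theorem 1 (minimax rate for the Langevin-Stein KSD).** Let Assumption 1 hold.

(i) For every sufficiently large $B$, as $n\to\infty$,
$$R_n(\mathcal P_B)\asymp n^{-1/2}+w(1/n).$$

(ii) There is a constant $C_1=C_1(d,\beta,b)$ such that the corrected V-statistic
$$\tilde L_n=\Big(\big[D(\hat P_n)^2-C_1\Lambda(\hat P_n)^2w(\varepsilon_n)\big]_+^{1/2}-c_\delta V_n/n\Big)_+$$
is honest for every $n$ and attains this rate for every $B$.

(iii) If $p_0$ is radial, then $R_n(\{P\})\asymp n^{-1/2}+w(1/n)$ for every $P$ with a positive density, $\mathbb E_PW^2<\infty$ and $\mathbb E_Ps\neq0$.

**Corollary 1 (threshold and explicit rates).** In Theorem 1, the rate is $n^{-1/2}$ if and only if $S(r)=O(r^{6\beta}I(r))$. For $2\beta<d$, this condition is $|s(x)|=O(|x|^{4\beta})$. If $S(r)\asymp r^a$ with $a>2\beta$, then
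$$w(1/n)\asymp\begin{cases}n^{-2\beta/a},&2\beta<d,\\ n^{-d/a}(\ln n)^{d/a-1},&2\beta=d,\\ n^{-(4\beta-d)/(a+2\beta-d)},&2\beta>d.\end{cases}$$
For the default kernel and $d\ge2$, the rates are as follows.

| Score growth | Example | Minimax rate |
|---|---|---|
| $S(r)=O(r^2)$ | Gaussian target | $n^{-1/2}$ |
| $S(r)\asymp r^a$, $a>2$ | quartic potential ($a=3$) | $n^{-1/a}$ |
| $\ln S(r)\asymp r$ as $r\to\infty$ | Poisson regression, Gaussian prior | $1/\ln n$ |

**Remark 1.**

(i) Part (iii) shows that the slow rates are not due to exceptional sampling distributions. For $p_0\propto e^{-|x|^4}$, they occur at every Gaussian with nonzero mean.

(ii) Given $w(\varepsilon_n)$, the statistic $\tilde L_n$ takes $O(n^2)$ operations. We have not optimized $C_1$ or $c_\delta$, and we do not track the dependence on $d$.

(iii) The class $\mathcal P_B$ keeps the KSD away from zero. We do not determine the uniform rate in a shrinking neighborhood of $P_0$.

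The slow rates come from the heavy tail of the IMQ kernel, as a comparison with the Gaussian kernel shows.

**Corollary 2 (Gaussian base kernel).** Let $\kappa(z)=e^{-\gamma|z|^2}$ with $\gamma>0$, let $|s(x)|\lesssim(1+|x|)^a$ with $a>0$, and let $P_0\in\mathcal S$. Then $R_n(\{P:\mathbb E_P|X|^{2a}\le B\})=O(n^{-1/2})$ for every $B$.

### 6.2 General KSD

**Theorem 2 (optimal lower confidence bounds for general KSD).** Let Assumption 2 hold and $P\in\mathcal S$.

(i) The statistic $\hat L_n$ is honest for every $n$, and
$$\mathbb E_{P^n}\big(D(P)-\hat L_n-\omega_P(\varepsilon_n)\big)_+\le(1+c_\delta)\sigma_P/\sqrt n .$$

(ii) Every honest $L_n$ satisfies, for all $\varepsilon\in(0,1)$,
$$P^n\big(D(P)-L_n\ge\omega_P(\varepsilon)\big)\ge1-\alpha(1-\varepsilon)^{-n}.$$

(iii) If $\sigma_P<\infty$ and $\langle\mu_P,\Psi(X)\rangle$ is not $P$-almost surely constant, then
$$R_n(\{P\})\asymp n^{-1/2}+\omega_P(1/n).$$

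(iv) Suppose that $\sigma_P<\infty$ and $\sqrt n\,\omega_P(1/n)\to\infty$. Let $r_n=\omega_P(\ln(1/\alpha)/n)$ and $\eta\in(0,1)$. For sufficiently small $\delta$,
$$P^n\big(D(P)-\hat L_n\le(1+\eta)r_n\big)\to1 .$$
No honest sequence achieves this with $1-\eta$ in place of $1+\eta$. Moreover, any statistics $L_n$ with $(D(P)-L_n)_+=O_P(n^{-1/2})$ under $P$ satisfy
$$\inf_{Q\in\mathcal S}Q^n\big(L_n\le D(Q)\big)\to0 .$$

**Remark 2.**

(i) The non-constancy condition holds whenever $D(P)>0$ and $P_0\ll P$, because $\langle\mu_P,\Psi\rangle$ has mean $D(P)^2$ under $P$ and mean zero under $P_0$.

(ii) The last statement of the theorem applies to the usual normal-approximation bound. In the setting of Theorem 1(iii), with a quartic potential and the default kernel, its worst-case coverage tends to zero.

(iii) The modulus need not vanish at zero. For $\Psi(x)=-x$ on $\mathbb R^d$, one has $D_\varepsilon\equiv0$ for all $\varepsilon>0$, so no honest bound is informative.

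## 7 PROOF SKETCHES

### 7.1 Proof Sketch for Theorem 1

By Theorem 2, it suffices to compare $\omega_P$ with $w$. This is done in two lemmas.

**Lemma 1 (how much outliers can cancel).** Under Assumption 1, there is $C_1=C_1(d,\beta,b)$ such that, whenever $\Lambda(P)<\infty$ and $\varepsilon\in(0,1]$,
$$D(P)^2-D_\varepsilon(P)^2\le C_1\Lambda(P)^2w(\varepsilon).$$

By duality, we need a field $g$ close to $\mu_P$ for which $\langle g,\Psi(x)\rangle$ is bounded below. The field $\mu_P$ decays like $|x|^{-2\beta}$, which is too slow against a steep score. It cannot be truncated, since the elements of $\mathcal H$ are analytic.

We instead write $\kappa$ as a mixture of Gaussians and delete those wider than a radius $R$. We then add a small field pointing towards the origin. Outside $\mathbb B(0,R)$, the resulting field points into that ball, so (2) bounds $s\cdot g$ below however fast $s$ grows. Inward fields of this kind were used by Gorham and Mackey (2017) to prove tightness.

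For the converse, let $P_{j,\varsigma}$ have density proportional to $p_0(x)(1+\frac\varsigma2\tanh x_j)$, where $1\le j\le d$ and $\varsigma=\pm1$.

**Lemma 2 (outliers achieving the bound).** Under Assumption 1, each $P_{j,\varsigma}$ has positive KSD, and
$$\max_{j,\varsigma}\omega_{P_{j,\varsigma}}(\varepsilon)\gtrsim w(\varepsilon)\qquad(0<\varepsilon\le1).$$
If $p_0$ is radial, then $D(P)>0$ and $\omega_P(\varepsilon)\gtrsim w(\varepsilon)$ for every $P$ with $\Lambda(P)<\infty$ and $\mathbb E_Ps\ne0$.

We spread the outliers over a region of diameter of order $r$ in which the score opposes $\mu_P$. If their score-weighted mass is $\theta$, they lower $D(P)^2$ by about $\theta r^{-2\beta}-\theta^2I(r)$. Optimizing over $\theta\lesssim\varepsilon S(r)$ gives (5).

### 7.2 Proof Sketch for Theorem 2

With probability $1-(\alpha-\delta)$, the sample contains a point from the top $\varepsilon_n$-fraction of $\|\Psi\|$. This is the principle behind tolerance limits (Wilks, 1941). On that event, $V_n$ bounds the range of the remaining part of $P$, whose mean can then be estimated. The infimum defining $D_{\varepsilon_n}$ accounts for the top fraction.

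Conversely, a sample from an $\varepsilon$-contamination of $P$ contains no outlier with probability $(1-\varepsilon)^n$. This gives the term $\omega_P$. The term $n^{-1/2}$ comes from a bounded perturbation of $P$, as in Cribeiro-Ramallo et al. (2026a).

## A PROOFS

When $P$ is fixed, we abbreviate $\mu=\mu_P$, $D=D(P)$ and $\hat\mu=\mu_{\hat P_n}$. We repeatedly use that
$$P'=(1-\varepsilon)P+\varepsilon Q\quad\Longrightarrow\quad (P')^n\ge(1-\varepsilon)^nP^n.\tag{6}$$
Directly from (5), $w$ is nondecreasing, $\varepsilon\le w(\varepsilon)\le1$ on $(0,1]$, and $w(\lambda\varepsilon)\le\lambda w(\varepsilon)$ for $\lambda\ge1$. The function $G$ is continuous and strictly decreasing from $G(1)=1$ to $0$, and $r^{2\beta}G(r)$ is nonincreasing.

### A.1 Proof of Proposition 1

Fix $P\in\mathcal S$ and $\varepsilon\in(0,1)$, and let $P'=(1-\varepsilon)P+\varepsilon\delta_x$. Then $D(P')\ge\varepsilon\|\Psi(x)\|-D(P)$, which can be made arbitrarily large.

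Choose $M'$ with $P^n(|F_n|\le M')\ge1-\varepsilon$, and then $x$ with $D(P')>M+M'$. By (6), the error under $P'$ exceeds $M$ with probability at least $(1-\varepsilon)^{n+1}$. Letting $\varepsilon\to0$ proves the first claim.

For an upper confidence bound $U_n$, the same choice and (6) give $P^n(U_n<M)\le\alpha(1-\varepsilon)^{-n}$. Let $\varepsilon\to0$ and $M\to\infty$. ∎

### A.2 Proof of Theorem 2

**Part (i), honesty.** Write $\varepsilon=\varepsilon_n$, so that $(1-\varepsilon)^n=\alpha-\delta$ and $n\varepsilon\le\ell$. Choose $\tau\ge0$ with
$$P(\|\Psi\|>\tau)\le\varepsilon\le P(\|\Psi\|\ge\tau).$$
Mark each observation with $\|\Psi(X_i)\|>\tau$. Mark those with $\|\Psi(X_i)\|=\tau$ independently at random, so that each observation is marked with probability exactly $\varepsilon$. The marks are used only in the analysis.

Let $Q\in\mathcal S$ be the conditional law of a marked observation, and let $N$ be the number of marks. Put $Z_i=\Psi(X_i)\mathbf 1\{i\text{ is unmarked}\}$ and $v=n\mathbb E\|Z_1\|^2$. Then $\|Z_i\|\le\tau$ and $\mu=\mathbb EZ_1+\varepsilon\mu_Q$.

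The event $N=0$ has probability $\alpha-\delta$. By the inequalities of Markov and Chebyshev, each of the following fails with probability at most $\delta/3$:
$$N\le\frac{3\ell}\delta,\qquad \Big\|\sum_i(Z_i-\mathbb EZ_i)\Big\|^2\le\frac{3v}\delta,\qquad v\le\sum_i\|Z_i\|^2+\tau\sqrt{\frac{3v}\delta}.$$
For the last one, we used $\operatorname{Var}\big(\sum_i\|Z_i\|^2\big)\le\tau^2v$. So with probability at least $1-\alpha$, all three hold and $N\ge1$. We work on this event.

Since $N\ge1$, we have $V_n^2\ge\sum_i\|Z_i\|^2+\tau^2$. The third inequality and $\tau\sqrt{3v/\delta}\le v/2+3\tau^2/(2\delta)$ give
$$v\le2\sum_i\|Z_i\|^2+3\tau^2/\delta\le3V_n^2/\delta .$$
By Cauchy–Schwarz, the marked features sum to a vector of norm at most $\sqrt NV_n$. Therefore
$$\|\hat\mu-\mathbb EZ_1\|\le\big(3/\delta+\sqrt{3\ell/\delta}\big)V_n/n .$$
Also $\varepsilon\|\hat\mu\|\le\ell V_n/n$. Using $Q$ in the definition of $D_\varepsilon(\hat P_n)$, we obtain
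$$D_\varepsilon(\hat P_n)\le\|(1-\varepsilon)\hat\mu+\varepsilon\mu_Q\|=\|\mu+(\hat\mu-\mathbb EZ_1)-\varepsilon\hat\mu\|\le D+c_\delta V_n/n .$$
Hence $\hat L_n\le D$.

**Part (i), accuracy.** By Lemma B.1,
$$D-\hat L_n\le\omega_P(\varepsilon_n)+\|\hat\mu-\mu\|+c_\delta V_n/n .$$
Now apply (3).

**Part (ii).** For every $P'=(1-\varepsilon)P+\varepsilon Q$ with $Q\in\mathcal S$, honesty and (6) give $P^n(L_n>D(P'))\le\alpha(1-\varepsilon)^{-n}$. Let $D(P')$ decrease to $D_\varepsilon(P)$.

**Part (iii).** The upper bound follows from (i), $\varepsilon_n\le\ell/n$ and Lemma B.1. For the lower bound, apply (ii) with $\varepsilon=1-\alpha^{1/(2n)}\asymp1/n$. By Lemma B.1, for every $P\in\mathcal S$,
$$R_n(\{P\})\ge(1-\sqrt\alpha)\,\omega_P(\varepsilon)\gtrsim\omega_P(1/n),\tag{7}$$
with a constant depending only on $\alpha$.

It remains to show $R_n(\{P\})\gtrsim n^{-1/2}$. Let
$$E=\{x:\langle\mu,\Psi(x)\rangle>D^2\},\qquad \varphi=P(E)-\mathbf 1_E,\qquad dP_t=(1+t\varphi)\,dP\quad(0<t\le\tfrac12).$$
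Then $P_t\in\mathcal S$ and $\mu_{P_t}=\mu+th$, where $h=\mathbb E_P[\varphi\Psi]$. By non-constancy,
$$\langle\mu,h\rangle=-\mathbb E_P\big(\langle\mu,\Psi\rangle-D^2\big)_+<0 .$$
Thus $D(P_t)\le D-ct$ for some $c>0$ and all small $t$.

Since $|\varphi|\le1$ and $\mathbb E_P\varphi=0$, we have $\mathbb E_P(1+t\varphi)^{-1}\le1+2t^2$. Take $t^2=\ln(1/\alpha)/(4n)$ with $n$ large. For honest $L_n$, Cauchy–Schwarz gives
$$P^n\big(L_n>D(P_t)\big)\le\big(\alpha(1+2t^2)^n\big)^{1/2}\le\alpha^{1/4}.$$
So $R_n(\{P\})\ge(1-\alpha^{1/4})ct\gtrsim n^{-1/2}$.

**Part (iv).** Choose $\delta$ so that $\ell\le(1+\eta/2)\ln(1/\alpha)$. Lemma B.1 gives $\omega_P(\varepsilon_n)\le(1+\eta/2)r_n$ and $\sqrt n\,r_n\to\infty$. The first claim follows from (i).

Next, apply (ii) with $\varepsilon=(1-\eta/2)\ln(1/\alpha)/n$. Then $\omega_P(\varepsilon)\ge(1-\eta/2)r_n>(1-\eta)r_n$, and the probability bound in (ii) tends to $1-\alpha^{\eta/2}>0$. This proves the second claim.

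Finally, choose $\lambda_n\to0$ so slowly that $\lambda_n\sqrt n\,\omega_P(1/n)\to\infty$. By Lemma B.1, there are $(\lambda_n/n)$-contaminations $P_n'\in\mathcal S$ of $P$ with $\sqrt n\,(D-D(P_n'))\to\infty$. Hence $P^n(L_n>D(P_n'))\to1$. Since $(1-\lambda_n/n)^n\to1$, (6) gives the same limit under $(P_n')^n$. ∎

### A.3 Proof of Lemma 1

All constants in this proof depend only on $d$, $\beta$ and $b$. Write $\Lambda=\Lambda(P)\ge1$, and note that $D\lesssim\Lambda$. With $\kappa_t(z)=e^{-t|z|^2}$,
$$\kappa=\int_0^\infty\kappa_t\,\Pi(dt),\qquad \Pi(dt)=t^{\beta-1}e^{-t}\,dt/\Gamma(\beta).\tag{8}$$
Let $k_t(x,y)=\kappa_t(x-y)$. By Fubini's theorem, $\mu(z)=\int\mu_t(z)\,\Pi(dt)$, where
$$\mu_t(z)=\mathbb E_P\big[s(X)\kappa_t(z-X)-\nabla\kappa_t(z-X)\big].$$

**Construction of the test field.** Fix $R\ge1$. For a constant $A$ chosen below, define
$$u(z)=\int_{R^{-2}}^\infty\mu_t(z)\,\Pi(dt),\qquad q(z)=\int_0^{R^{-2}}\sqrt t\,\kappa_t(z)\,\Pi(dt),\qquad g(z)=u(z)-A\Lambda\,q(z)\,z .$$

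**Distance to $\mu$.** For $t\le1$, the norm of $\mu_t$ in $\mathcal H_{k_t}^d$ is at most
$$\mathbb E_P(|s|^2+2dt)^{1/2}\lesssim\Lambda .$$
The field $z\mapsto\sqrt t\,z\,\kappa_t(z)$ equals $(2\sqrt t)^{-1}\nabla_yk_t(\cdot,y)|_{y=0}$, so its norm in that space is $\sqrt{d/2}$. Applying Lemma B.3 to both families gives $g\in\mathcal H$ and
$$\|g-\mu\|^2\lesssim(1+A)^2\Lambda^2G(R).\tag{9}$$

**Pointwise bounds.** For $j\in\{0,1\}$, we have
$$\kappa_t(z)+|\nabla\kappa_t(z)|\le(1+2\sqrt t)e^{-t|z|^2/2},\qquad \mathbf 1\{t>R^{-2}\}\le R^jt^{j/2}.$$
Evaluating the resulting gamma integrals yields
$$\int_{R^{-2}}^\infty\big(\kappa_t(z)+|\nabla\kappa_t(z)|\big)\Pi(dt)\lesssim R^j(1+|z|)^{-2\beta-j}.$$
Since $1+|z|\le(1+|z-X|)(1+|X|)$, it follows that
$$|u(z)|\lesssim\Lambda R^j(1+|z|)^{-2\beta-j}\qquad(j=0,1).\tag{10}$$
For $t\le R^{-2}$, both $R\sqrt t$ and $\sqrt t\,|z|\kappa_t(z)$ are at most one. Hence
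$$(R+|z|)\,q(z)\le2\,\Pi\big((0,R^{-2}]\big)\lesssim R^{-2\beta}\qquad(z\in\mathbb R^d).\tag{11}$$
Restricting the integral defining $q$ to $t\le|z|^{-2}$ gives
$$q(z)\gtrsim|z|^{-2\beta-1}\qquad(|z|\ge R).\tag{12}$$

**Outside the ball.** Let $|z|\ge R$ and $y=u(z)/(A\Lambda q(z))$. By (10) with $j=1$ and (12), we can fix $A=A(d,\beta)$ so that $|y|\le R$ for all such $z$. Then $g(z)=A\Lambda q(z)(y-z)$. By (2),
$$s(z)\cdot(y-z)\ge s(y)\cdot(y-z)-b|y-z|\ge-(S(R)+b)(R+|z|).$$
Together with (11), this gives $s(z)\cdot g(z)\ge-C\Lambda S(R)R^{-2\beta}$.

**Inside the ball.** Let $|z|<R$ and $r=\max\{1,|z|\}$. By (10) with $j=0$ and (11), $|g(z)|\lesssim\Lambda r^{-2\beta}$. So $|s(z)\cdot g(z)|\lesssim\Lambda S(r)r^{-2\beta}$.

**Conclusion.** Theorem C.2 and (9) give $|\operatorname{div}g(z)|\le\sqrt{2\beta d}\,\|g\|\lesssim\Lambda$ for all $z$. Combining the last three estimates, we find
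$$\langle g,\Psi(z)\rangle\ge-C\Lambda\max_{1\le r\le R}S(r)r^{-2\beta}\qquad(z\in\mathbb R^d).$$
Lemma B.2 now yields
$$D^2-D_\varepsilon(P)^2\lesssim\Lambda^2\Big(G(R)+\varepsilon\max_{1\le r\le R}S(r)r^{-2\beta}\Big).\tag{13}$$

If $w(\varepsilon)=1$, the lemma follows from $D\lesssim\Lambda$. Otherwise, choose $R>1$ with $G(R)=w(\varepsilon)$. For $r<R$ we have $G(r)>w(\varepsilon)$, so (5) forces $\varepsilon S(r)r^{-2\beta}\le w(\varepsilon)$. By continuity, this also holds at $r=R$. Substituting into (13) completes the proof. ∎

### A.4 Proof of Lemma 2

Choose $r\ge1$ at which the minimum in (5) is at least $w(\varepsilon)/2$. If $S(r)$ is bounded by a fixed constant, then $w(\varepsilon)\lesssim\varepsilon$. In that case, the claims follow from $\omega_P(\varepsilon)\ge\varepsilon D(P)$ (Lemma B.1), once $D(P)>0$ is checked below. We may thus assume $S(r)\ge6b+2$.

**General targets.** For $P=P_{j,\varsigma}$, integration by parts gives
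$$\mu_P(z)=-\varsigma\,m(z)\,e_j,\qquad m(z)=\frac1{2Z}\int\kappa(z-x)\operatorname{sech}^2(x_j)\,p_0(x)\,dx,$$
where $Z\in[\frac12,\frac32]$ is the normalizing constant of $P$. Since $\kappa(z-x)\ge(1+|z|)^{-2\beta}(1+|x|)^{-2\beta}$, we have $m(z)\gtrsim(1+|z|)^{-2\beta}$. In particular, $D(P)>0$.

Pick $x_0\in\mathbb B(0,r)$ with $|s(x_0)|=S(r)-1$. Let $v=-s(x_0)/|s(x_0)|$ and
$$\mathbb B'=\mathbb B(x_0+2rv,r)\subset\mathbb B(0,4r).$$
For $x\in\mathbb B'$, we have $v\cdot(x-x_0)\ge r\ge|x-x_0|/3$. By (2),
$$-s(x)\cdot(x-x_0)\ge(S(r)-1)\,v\cdot(x-x_0)-b|x-x_0| .$$
Consequently, $|s(x)|\ge(S(r)-1)/3-b\ge S(r)/6$ on $\mathbb B'$.

At each $x\in\mathbb B'$, some pair $(j,\varsigma)$ satisfies $\varsigma s_j(x)\ge|s(x)|/\sqrt d$. One pair therefore does so on a Borel set $E\subset\mathbb B'$ with $|E|\ge|\mathbb B'|/(2d)$. For the corresponding $P$ and all $x\in E$,
$$s(x)\cdot\mu_P(x)\le-c\,|s(x)|\,r^{-2\beta}.$$
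Lemma B.4 gives $\omega_P(\varepsilon)\gtrsim w(\varepsilon)$.

**Radial targets.** Let $\bar s=\mathbb E_Ps\neq0$. We have $|\nabla\kappa(z)|\lesssim(1+|z|)^{-2\beta-1}$, and
$$|\kappa(z-x)-\kappa(z)|\lesssim(1+|x|)^{2\beta+1}(1+|z|)^{-2\beta-1}.$$
The second bound follows from the mean value theorem if $|x|\le|z|/2$, and from $0\le\kappa\le1$ otherwise. Hence
$$|\mu_P(z)-\kappa(z)\bar s|\lesssim\Lambda(P)(1+|z|)^{-2\beta-1}.\tag{14}$$
In particular, $D(P)>0$.

Write $s(x)=-\zeta(|x|)\,x/|x|$, with $\zeta(0)=0$. Applying (2) along a ray gives $\zeta(\rho')\ge\zeta(\rho)-b$ for $\rho'\ge\rho$. In particular $\zeta\ge-b$, so the maximum $S(r)-1>b$ of $|\zeta|$ on $[0,r]$ is attained at a positive value of $\zeta$. Thus $\zeta(\rho)\ge S(r)-1-b\ge S(r)/6$ for all $\rho\ge r$.

Let
$$E=\{x:\ r\le|x|\le2r,\ \ x\cdot\bar s\ge|x||\bar s|/2\},$$
which has $|E|\gtrsim r^d$. By (14), there is $r_0=r_0(P)$ such that $s(x)\cdot\mu_P(x)\le-c|s(x)|r^{-2\beta}$ on $E$ whenever $r\ge r_0$. Lemma B.4 then applies. If $r<r_0$, then $S(r)\le S(r_0)$, and this case was treated at the start. ∎

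### A.5 Proof of Theorem 1

**Upper bound.** Lemma 1, applied to $\hat P_n$, gives $\tilde L_n\le\hat L_n$. So $\tilde L_n$ is honest by Theorem 2(i).

Put $\hat D=D(\hat P_n)$ and $\xi=C_1\Lambda(\hat P_n)^2w(\varepsilon_n)$. If $\hat D\ge D/2$, then
$$\hat D-(\hat D^2-\xi)_+^{1/2}\le\xi/\hat D\le2\xi/D .$$
Otherwise, the left side is at most $\hat D\le\|\hat\mu-\mu\|$. In both cases,
$$D-\tilde L_n\le2\|\hat\mu-\mu\|+2\xi/D+c_\delta V_n/n .$$
On $\mathcal P_B$, we have $\mathbb E\Lambda(\hat P_n)^2\le B$, $\sigma_P^2\lesssim B$ and $1/D\le B$. Also $w(\varepsilon_n)\lesssim w(1/n)$. By (3), the risk is $O(n^{-1/2}+w(1/n))$. This proves (ii) and the upper bound in (i). It also proves the upper bound in (iii), since such a $P$ belongs to some $\mathcal P_B$ by Lemma 2.

**Lower bound.** The $2d$ distributions $P_{j,\varsigma}$ have positive KSD and densities at most $3p_0$. They therefore belong to $\mathcal P_B$ for large $B$. Inequality (7) and Lemma 2 give $R_n(\mathcal P_B)\gtrsim w(1/n)$. Theorem 2(iii) and Remark 2(i), applied to $P_{1,1}$, give $R_n(\mathcal P_B)\gtrsim n^{-1/2}$. The same argument with the radial part of Lemma 2 proves (iii). ∎

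### A.6 Proofs of Corollaries 1 and 2

**Corollary 1.** The condition $w(1/n)=O(n^{-1/2})$ is equivalent to $\sup_{0<\varepsilon\le1}w(\varepsilon)/\sqrt\varepsilon<\infty$. For fixed $r$,
$$\sup_{0<\varepsilon\le1}\frac{\min\{G(r),\varepsilon S(r)r^{-2\beta}\}}{\sqrt\varepsilon}=\Big(\frac{S(r)}{r^{6\beta}I(r)}\Big)^{1/2}.$$
Indeed, the supremum is attained at $\varepsilon=r^{-2\beta}/(I(r)S(r))\le1$, where the two terms agree. Taking the supremum over $r$ proves the criterion.

If $S(r)\asymp r^a$ with $a>2\beta$, then $w(1/n)\asymp G(r)$ at the solution of $G(r)=r^{a-2\beta}/n$. Solving this equation gives the three stated rates.

For the last row of the table, radii below a sufficiently small multiple of $\ln n$ contribute $O(n^{-1/2})$ to (5). Larger radii contribute $O(1/\ln n)$. This order is attained at a sufficiently large multiple of $\ln n$. ∎

**Corollary 2.** By (1) and the decay of the Gaussian kernel,
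$$|K_0(x,y)|\lesssim(1+|x|)^a(1+|y|)^a(1+|x-y|)^{-a}\le(1+|y|)^{2a}.$$
On the given class, $\sigma_P$, $D$ and $\sup_x|\langle\mu,\Psi(x)\rangle|$ are therefore uniformly bounded. Lemma B.2 with $g=\mu$ gives
$$\omega_P(\varepsilon)^2\le D^2-D_\varepsilon(P)^2\lesssim\varepsilon .$$
Now apply Theorem 2(i). ∎

## B AUXILIARY RESULTS

**Lemma B.1 (properties of the modulus).** Under Assumption 2, $\omega_P$ is nondecreasing and concave, with $\omega_P(0)=0$ and $\omega_P(\varepsilon)\ge\varepsilon D(P)$. In particular, $\omega_P(\lambda\varepsilon)\le\lambda\omega_P(\varepsilon)$ for $\lambda\ge1$ and $\lambda\varepsilon\le1$. Moreover, $|D_\varepsilon(P)-D_\varepsilon(P')|\le\|\mu_P-\mu_{P'}\|$.

*Proof.* Since $\mathcal S$ is convex and contains $P$, an $\varepsilon$-contamination of $P$ is also an $\varepsilon'$-contamination for every $\varepsilon'\ge\varepsilon$. This gives monotonicity. A mixture of contaminations at levels $\varepsilon_1$ and $\varepsilon_2$ is a contamination at the correspondingly mixed level, and $D$ is convex. So $D_\varepsilon(P)$ is convex in $\varepsilon$. Taking $Q=P_0$ gives $D_\varepsilon(P)\le(1-\varepsilon)D(P)$. The last claim follows from the triangle inequality. ∎

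**Lemma B.2 (dual bound).** If $g\in\mathcal H$ and $M\ge0$ satisfy $\langle g,\Psi(x)\rangle\ge-M$ for all $x$, then
$$D(P)^2-D_\varepsilon(P)^2\le2\varepsilon D(P)^2+\|g-\mu_P\|^2+2\varepsilon M .$$

*Proof.* Let $\nu=(1-\varepsilon)\mu_P+\varepsilon\mu_Q$ and $f=(1-\varepsilon)g$. Since $\langle g,\mu_Q\rangle\ge-M$,
$$\|\nu\|^2\ge2\langle f,\nu\rangle-\|f\|^2\ge(1-\varepsilon)^2\big(D(P)^2-\|g-\mu_P\|^2\big)-2\varepsilon M .$$
Use $1-2\varepsilon\le(1-\varepsilon)^2\le1$ and take the infimum over $Q$. ∎

**Lemma B.3 (mixtures of wide Gaussians).** Let $k$ be the IMQ kernel, let $\Pi$ and $k_t$ be as in Appendix A.3, and let $R\ge1$. Suppose that $h_t$ lies in the unit ball of $\mathcal H_{k_t}^d$ for $0<t\le R^{-2}$, and that $t\mapsto h_t(z)$ is measurable for each $z$. Then $h=\int_0^{R^{-2}}h_t\,\Pi(dt)$ belongs to $\mathcal H$, and $\|h\|^2\le C(d,\beta)G(R)$.

*Proof.* The Fourier transform of $\kappa_t$ is $(\pi/t)^{d/2}e^{-|\xi|^2/(4t)}$. So $k_{t'}-(t/t')^{d/2}k_t$ is positive semidefinite for $t'\ge t$. By (8), $k-c(t)k_t$ is positive semidefinite, where
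$$c(t)=\int_t^\infty(t/t')^{d/2}\,\Pi(dt').$$
For $t=r^{-2}\le1$,
$$c(t)\gtrsim r^{-d}\int_{r^{-2}}^2y^{\beta-d/2-1}\,dy\gtrsim I(r).$$
Theorem C.1 gives $\|h_t\|_{\mathcal H}\lesssim I(r)^{-1/2}$.

The map $t\mapsto h_t\in\mathcal H$ is measurable, because $\mathcal H$ is separable and point evaluations span a dense subspace. The integral therefore exists in Bochner's sense provided the following bound is finite. Substituting $t=r^{-2}$ and using $G(r)\le G(R)(R/r)^{2\beta}$, we get
$$\int_0^{R^{-2}}\|h_t\|\,\Pi(dt)\lesssim\int_R^\infty r^{-2\beta}I(r)^{-1/2}\frac{dr}r=\int_R^\infty G(r)^{1/2}\frac{dr}r\le\frac{G(R)^{1/2}}\beta .\qquad∎$$

**Lemma B.4 (a cloud of outliers).** Let Assumption 1 hold, and let $P\in\mathcal S$, $r\ge1$ and $c_0>0$. Suppose that a Borel set $E\subset\mathbb B(0,4r)$ satisfies $|E|\ge c_0r^d$ and
$$|s(x)|\ge S(r)/6,\qquad s(x)\cdot\mu_P(x)\le-c_0|s(x)|r^{-2\beta}\qquad(x\in E).$$
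Then, for all $\varepsilon\in(0,1]$,
$$\omega_P(\varepsilon)\ge c\min\{G(r),\varepsilon S(r)r^{-2\beta}\},$$
where $c>0$ depends only on $c_0$, $d$, $\beta$ and $D(P)$.

*Proof.* The hypothesis implies $D>0$. For $0<\theta\le\varepsilon S(r)/6$, the measure
$$\rho(dx)=\frac{\theta\,\mathbf 1_E(x)}{|E|\,|s(x)|}\,dx$$
has mass at most $\varepsilon$. Define $Q\in\mathcal S$ by $\varepsilon Q=\rho+(\varepsilon-\rho(\mathbb R^d))P_0$. Since $\mu_{P_0}=0$, we have $\varepsilon\mu_Q=h+h'$, where
$$h=\frac\theta{|E|}\int_E\frac{s(x)}{|s(x)|}k(\cdot,x)\,dx,\qquad h'=\int\nabla_xk(\cdot,x)\,\rho(dx).$$
Here $\|h'\|\le\varepsilon\sqrt{2\beta d}$. By the reproducing property,
$$\langle\mu,h\rangle\le-c_0\theta r^{-2\beta},\qquad \|h\|^2\le\frac{\theta^2}{|E|}\int_{\mathbb B(0,8r)}\kappa(z)\,dz\le C_2\theta^2I(r),$$
with $C_2=C_2(c_0,d,\beta)$.

Choose
$$\theta=\min\Big\{\frac{\varepsilon S(r)}6,\ \frac{c_0r^{-2\beta}}{C_2I(r)}\Big\}.$$
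Then $\|\mu+h\|^2\le D^2-c_0\theta r^{-2\beta}$, and so $D-\|\mu+h\|\ge c_0\theta r^{-2\beta}/(2D)$. Since $D_\varepsilon(P)\le\|\mu+h\|+\varepsilon D+\|h'\|$, we obtain
$$\omega_P(\varepsilon)\ge\frac{c_0\theta r^{-2\beta}}{2D}-\varepsilon\big(D+\sqrt{2\beta d}\big).$$
By Lemma B.1, $\varepsilon\le\omega_P(\varepsilon)/D$, so the last term can be moved to the left side. Finally, $\theta r^{-2\beta}\gtrsim\min\{\varepsilon S(r)r^{-2\beta},G(r)\}$. ∎

## C EXTERNAL STATEMENTS

**Theorem C.1 (inclusion of RKHSs; Aronszajn, 1950, Part I, §7).** Let $k_1,k_2$ be kernels on the same set and $c>0$. If $k_2-ck_1$ is positive semidefinite, then $\mathcal H_{k_1}\subset\mathcal H_{k_2}$ and $\|h\|_{\mathcal H_{k_2}}\le c^{-1/2}\|h\|_{\mathcal H_{k_1}}$ for all $h\in\mathcal H_{k_1}$.

**Theorem C.2 (derivatives; Steinwart and Christmann, 2008, Lemma 4.34 and Corollary 4.36).** Let $k\in C^2(\mathbb R^d\times\mathbb R^d)$ be a kernel. Then every $f\in\mathcal H_k$ is $C^1$, the function $\partial_{x_j}k(\cdot,x)$ lies in $\mathcal H_k$, and
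$$\langle f,\partial_{x_j}k(\cdot,x)\rangle=\partial_jf(x),\qquad \|\partial_{x_j}k(\cdot,x)\|^2=\partial_{x_j}\partial_{y_j}k(x,y)\big|_{y=x}.$$
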